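# Random Network Distillation Remains Bayesian on the Data It Collects

Claude

*Autonomous unpublished manuscript*

## Abstract

Random network distillation (RND) is mainly used as an exploration bonus, so its training data depend on its own random target. Zanger et al. (2026) showed that, at infinite width and on a fixed dataset, RND errors reproduce deep ensemble variances and, with a modified target, Bayesian posterior samples. They left the online case open. We prove that both equivalences survive when the bonus drives an entropy-regularized agent. Consider $K$ heads, inverse temperature $\eta$, and $T$ episodes of length $H$ in any finite Markov decision process. With probability $1-\delta$, the errors at any chosen input equal fresh independent draws from the fixed-data law, up to factors $1\pm O(\eta H^2\log(KT/\delta)/K)$. The bound does not depend on the number of states, the dimension or the kernel, and the target is never redrawn. We also show that a distortion of order $\eta/K$ does occur. For bounded $H$ and polynomially many episodes, relative accuracy $\varepsilon$ therefore requires $\tilde\Theta(\eta/\varepsilon+1/\varepsilon^2)$ heads. As consequences, RND reduces posterior variance along every policy, and polylogarithmically many heads attain the GP-UCB regret bound in finite-armed kernel bandits.

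## 1 Introduction

An exploring agent needs to know where its predictions are uncertain. RND (Burda et al., 2019) supplies this information cheaply: a predictor is fitted to a fixed random network on the visited inputs, and the remaining squared error is paid as a reward. Zanger et al. (2026) identified what this error measures in the neural tangent kernel (NTK) limit. Standard RND estimates the variance of a deep ensemble, and the heads of their *Bayesian RND* are independent samples from the centered posterior.

Both statements require data chosen independently of the target, and exploration violates this by design. The agent prefers inputs whose errors happen to be large, trains on them, and thereby changes the errors elsewhere. Zanger et al. (2026, Appendix A) ask what becomes of their equivalences on such a data stream.

The usual ways to handle this dependence are to redraw the randomness, or to use enough models to control every feature direction at once. The first changes the algorithm. The second needs at least as many heads as features, and the NTK typically has infinitely many.

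We show that neither is needed. A randomized policy reveals information about the target mainly at inputs it is likely to visit, and training removes the error at those inputs. This limits the information revealed about any one direction, however long the run. Our contributions are:

1. *Closed-loop equivalence:* For a general class of agents with sensitivity $L$, the ensemble and posterior interpretations of RND hold given the whole interaction history, with distortion $\tilde O(L/K)$.
2. *Heads and temperature:* Entropy-regularized reinforcement learning has $L=8\eta H^2$ in every finite environment. A two-action example shows that the dependence on $\eta/K$ is sharp up to the logarithm.
3. *Exploration with few heads:* We derive a coverage guarantee for RND, and a bandit regret bound with polylogarithmically many heads that are never redrawn.

## 2 Preliminaries

Inputs lie in a finite set $\mathcal X$ of arbitrary size. We write $\Theta$ for the NTK (Jacot et al., 2018), scaled so that $\Theta_{xx}\le1$, and $\kappa$ for the covariance of the network at initialization. Since $\kappa$ is the last-layer part of $\Theta$, we have $\kappa\preceq\Theta$. Matrix norms are operator norms, $^+$ is the pseudoinverse, and $C$ denotes universal constants.

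**Random network distillation at infinite width.** Fix a ridge parameter $\lambda\in[0,1]$. After training to convergence on a list $D$ of inputs, head $k\le K$ has error

$$e_{D,k}(x)=g_k(x)-\Theta_{xD}(\Theta_{DD}+\lambda I)^{+}\big(g_k(D)+\zeta_k\big).\tag{1}$$

The heads are independent, and there are two variants.

- In *standard RND*, $g_k\sim\mathcal{GP}(0,\kappa)$ and $\zeta_k=0$. Here the raw errors have been divided by $\sqrt2$.
- In *Bayesian RND*, $g_k\sim\mathcal{GP}(0,\Theta)$, and $\zeta_k$ has independent $\mathcal N(0,\lambda)$ entries, drawn once per example.

For $\lambda=0$ these are the limits derived by Zanger et al. (2026). The case $\lambda>0$ is the usual extension to observation noise (He et al., 2020). We take (1) as our model. The bonus and the posterior variance are

$$b_D(x)=\frac1K\sum_{k=1}^Ke_{D,k}(x)^2,\qquad \sigma_D^2(x)=\Theta_{xx}-\Theta_{xD}(\Theta_{DD}+\lambda I)^+\Theta_{Dx}.$$

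Let $v_D(x)$ be the variance of (1) when $D$ is deterministic. For standard RND, it is the variance of an infinite deep ensemble trained on $D$. For Bayesian RND, $v_D=\sigma_D^2$. The fixed-data equivalences say that the errors $e_{D,k}(x)$ are i.i.d. $\mathcal N(0,v_D(x))$.

**Feature representation.** Let $\phi(x)$ be column $x$ of $\Theta^{1/2}$. Append one orthonormal coordinate vector $\mathbf n_i$ for each position in the training list, whose length we assume is bounded. Call the resulting space $\mathbb R^M$.

Let $\Pi_D$ project onto the span of the vectors $\phi(x_i)+\sqrt\lambda\,\mathbf n_i$, where $x_i$ is the $i$-th entry of $D$. With $r_D(x)=(I-\Pi_D)\phi(x)$, we can write

$$e_{D,k}(x)=\langle w_k,Br_D(x)\rangle,\qquad v_D(x)=\|Br_D(x)\|^2\le\|r_D(x)\|^2=\sigma_D^2(x)\le1.\tag{2}$$

Here $w_1,\dots,w_K$ are i.i.d. $\mathcal N(0,I_M)$. For Bayesian RND, $B=I$. For standard RND, $B=\kappa^{1/2}(\Theta^{1/2})^+\oplus0$, and $\|B\|\le1$ because $\kappa\preceq\Theta$. Define

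$$q_D(x)=\frac{Br_D(x)}{\|Br_D(x)\|},\qquad z_D(x)=\frac{b_D(x)}{v_D(x)}=\frac1K\sum_k\langle w_k,q_D(x)\rangle^2,$$

with $0/0=0$ throughout.

**Closed-loop interaction.** There are $T$ rounds. Round $t$ produces an outcome $o_t$, such as a trajectory with its rewards. The transcript $\tau_t=(o_1,\dots,o_t)$ determines the training list $D_t$, and $D_0$ is empty. We abbreviate the subscript $D_t$ to $t$.

Given the heads and the past, $o_t$ has density $p_t(o\mid\tau_{t-1},z_{t-1})$ with respect to a measure that depends only on $\tau_{t-1}$. The agent may thus use the whole transcript and the current bonus at every input, visited or not.

The outcome lists at most $H$ inputs, each of which is appended $j_t\ge1$ times to the data. We have $j_t=1$ except in the bandit application. If $x$ is listed $N_t(x)$ times, its *training weight* is

$$\omega_t(x)=\frac{N_t(x)}H\cdot\frac{v_{t-1}(x)}{\sigma_{t-1}^2(x)+\lambda/j_t}.\tag{3}$$

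By (2), $\sum_x\omega_t(x)\le1$.

## 3 Closed-Loop Equivalence with Deep Ensembles & Bayesian Posteriors

We require that the agent responds smoothly to the bonus, and that on average it is sensitive to an input only as far as it trains on that input.

**Definition 3.1 (Soft agents).** An agent is *$L$-soft* if the following holds for all $t$ and $\tau_{t-1}$. For each $o$, the function $\ell(z)=\log p_t(o\mid\tau_{t-1},z)$ is $C^2$ on $[0,\infty)^{\mathcal X}$. For each $z\ge0$ there are weights $m(x)\ge0$, measurable in $(\tau_{t-1},z,o)$ and satisfying $\sum_xm(x)\le1$, such that for all $z'\ge0$ with $\|z'-z\|_\infty\le1/L$:

- **(S1)** $|\partial_x\ell(z')|\le Lm(x)$ and $|y^\top\nabla^2\ell(z')y|\le L^2\sum_xm(x)y(x)^2$ for all $y\in\mathbb R^{\mathcal X}$.
- **(S2)** $\ell(z'+\Delta)\ge\ell(z')-\sum_xm(x)(e^{L\Delta(x)}-1)$ for all $\Delta\ge0$.
- **(S3)** $\mathbb E\,m(x)\le\mathbb E\,\omega_t(x)$ for all $x$, where $o\sim p_t(\cdot\mid\tau_{t-1},z)$.

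Section 4 verifies these conditions for standard agents.

**Theorem 3.2 (Distribution of closed-loop RND errors).** *Run standard or Bayesian RND with an $L$-soft agent. Let $\delta\in(0,1)$ and suppose that*

$$\theta:=\frac{120\,L\log(7KT/\delta)}{K}\le\frac12 .$$

*(a) For each $k$, the conditional law of $w_k$ given $\tau_T$ and all other heads is within expected total variation distance $\delta/K$ of a law with density proportional to $e^{-U}$. The function $U$ depends on the conditioning, is even, and satisfies $(1-\theta)I\preceq\nabla^2U\preceq(1+\theta)I$.*

*(b) Let a time $t\le T$ and an input $x$ be chosen using $\tau_T$ and independent randomness. On an extended probability space there are i.i.d. standard normal $Z_1,\dots,Z_K$, independent of $(\tau_T,t,x)$, such that with probability at least $1-\delta$,*

$$e_{t,k}(x)=c_k\sqrt{v_t(x)}\,Z_k\quad\text{with}\quad(1+\theta)^{-1/2}\le c_k\le(1-\theta)^{-1/2}\quad\text{for all }k .$$

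***Proof sketch.*** The likelihood of the transcript is an even function of $w_k$, so conditioning does not shift the mean of that head. After clipping the head's contribution to the bonus, the Hessian of the log-likelihood is bounded by $(3L/K)\sum_{t,x}m_t(x)q_{t-1}(x)q_{t-1}(x)^\top$. With $\omega_t$ in place of $m_t$, this sum is at most $4I$, because successive training innovations are orthogonal. Condition (S3) transfers that bound to $m_t$ at the cost of a logarithm. See Appendix B.1.

**Corollary 3.3 (Calibration).** *Let the agent be $L$-soft, let $\varepsilon\in(0,1]$, and suppose that*

$$K\ge480\,(L/\varepsilon+1/\varepsilon^2)\log(14KT/\delta).$$

*For $(t,x)$ chosen as in Theorem 3.2(b), $|b_t(x)-v_t(x)|\le\varepsilon v_t(x)$ with probability at least $1-\delta$. Replacing $\delta$ by $\delta/((T+1)|\mathcal X|)$ in the condition gives the bound simultaneously for all $t$ and $x$.*

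For standard RND, Theorem 3.2 compares $b_t(x)$ with $v_t(x)\chi^2_K/K$. This is the law of the sample variance of $K+1$ *new* networks trained on the collected data. For Bayesian RND, the heads remain independent centered posterior samples up to the factors $c_k$, although the same heads selected the data.

The theorem also covers agents driven by ensemble disagreement. Apply to $K+1$ ensemble members a fixed orthogonal matrix whose last row is constant. The transformed vectors $w_k$ are again i.i.d. Gaussian. The sample variance is the bonus of the first $K$, and the ensemble mean involves only the last, on which we may condition.

## 4 Number of Heads & Policy Temperature

Consider a finite Markov decision process (MDP) with horizon $H$, action set $\mathcal A$, and inputs $x=(s,a)$. Each round is one episode, after which RND is trained on the visited pairs.

The *entropy-regularized agent* (Ziebart, 2010) maximizes

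$$\mathbb E_\pi\sum_{h=1}^H\Big[R_t(x_h)+b_{t-1}(x_h)-\eta^{-1}\log\pi_h(a_h\mid s_h)\Big].\tag{4}$$

The extrinsic reward function $R_t$ may depend arbitrarily on $\tau_{t-1}$.

**Theorem 4.1 (Reinforcement learning agents are soft).** *In every finite MDP and for every kernel:*

*(a) The entropy-regularized agent is $8\eta H^2$-soft.*

*(b) Any learning algorithm is $2\eta H$-soft if it sees the bonus only at visited pairs, each time with independent additive logistic noise of scale $1/\eta$.*

***Proof sketch.*** Derivatives of soft value functions with respect to the reward are controlled by conditional visitation counts. These counts average to the actual ones, which gives (S3). See Appendix B.2.1.

Part (a) concerns an agent that plans with the bonus at unvisited inputs. Part (b) includes on-policy gradient methods with arbitrary policy networks and memory.

The agent in (a) need not behave like one that knows the true variance. The sampling error of the bonus, of order $K^{-1/2}$, can move its log-odds by order $\eta/\sqrt K$. Our result allows $\eta$ to be almost as large as $K$, where that error can decide the actions. The next theorem shows that this range cannot be extended.

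**Theorem 4.2 (Underestimation at low temperature).** *Let $K\ge1$, $\eta>0$ and $T=\lceil K(2+\eta/K)^3\rceil$. There are MDPs with $H=1$, two actions, a linear kernel $\Theta=\kappa$, $\lambda=0$, and an input $x_*$ for which the following holds. Run the entropy-regularized agent with $R_t=0$. On an event $G$ whose probability can be made arbitrarily close to one, $v_T(x_*)=1/2$, while*

$$\mathbb E\Big[\frac{b_T(x_*)}{v_T(x_*)}\,\Big|\,G\Big]\le\frac1{1+\eta/(3K)} .$$

*In particular, for $\varepsilon\le1/2$, guaranteeing $b_T(x_*)\ge(1-\varepsilon)v_T(x_*)$ with probability $1-\varepsilon$ requires $K\ge\eta/(18\varepsilon)$.*

***Proof sketch.*** The two actions have equal posterior variance and opposite small correlations with $x_*$. The agent prefers the action with the larger error. Training on that action tends to cancel the error at $x_*$, and these cancellations accumulate. See Appendix B.2.2.

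Even on fixed data, $\chi^2_K/K$ fluctuates by order $K^{-1/2}$, so order $1/\varepsilon^2$ heads are needed. For bounded $H$ and polynomially many episodes, the worst-case number of heads needed for accuracy $\varepsilon$ with probability $1-\varepsilon$ is therefore

$$K=\tilde\Theta\big(\eta/\varepsilon+1/\varepsilon^2\big).$$

### 4.1 Exploration with Bayesian RND

Let $\gamma_n=\max_{|D|\le n}\frac12\log\det(I+\Theta_{DD})$ be the maximal information gain.

**Corollary 4.3 (Coverage).** *Run the entropy-regularized agent with Bayesian RND and $R_t=0$ in a fixed MDP with $|\mathcal A|\ge2$. If $K\ge C\eta H^2\log(KHT|\mathcal A|)$, then*

$$\mathbb E\Big[\max_\pi\mathbb E_\pi\sum_{h=1}^H\sigma_T^2(x_h)\Big]\le CH\Big(\frac{\gamma_T+1}T+\frac{\log|\mathcal A|}\eta\Big).$$

The complexity of the kernel affects the number of episodes. It enters the number of heads only through $\log T$.

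For bandits, an annealed temperature gives a regret bound with very few heads. Let $\mathcal X$ be the arms, $f$ the mean reward, and $n$ the number of pulls. Take $\lambda=1$, let $\mu$ be the current kernel ridge estimate of $f$, and put $p=2\log(2n|\mathcal X|/\delta)$.

Start with $j=1$ and all arms active. While at least $j$ pulls remain:

1. Draw an active arm $x$ with weight $\exp\big(p(j\,b(x)-1)\big)$, or *pass* with weight $1$.
2. If an arm was drawn, pull it $j$ times, then update $\mu$ and the Bayesian RND model.
3. On a pass, deactivate each arm whose $\mu$ is more than $2\beta\sqrt{3/j}$ below the largest active value. Then double $j$.

Spend any remaining pulls on an active arm.

**Corollary 4.4 (Regret with polylogarithmically many heads).** *Suppose that $|f(x)-\mu_t(x)|\le\beta\sigma_t(x)$ for all $t,x$ with probability at least $1-\delta$. If $K\ge C\log^2(Kn|\mathcal X|/\delta)$, then with probability at least $1-3\delta$ the regret is at most $10\beta\sqrt{(7\gamma_n+1)n}$.*

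For $f\sim\mathcal{GP}(0,\Theta)$ with unit Gaussian noise, $\beta^2=2\log((2n+1)|\mathcal X|/\delta)$ is valid, and we recover the GP-UCB bound of Srinivas et al. (2010). For $d$-dimensional linear bandits, the confidence radius of Abbasi-Yadkori et al. (2011) gives regret $\tilde O(d\sqrt n)$. Both corollaries are proved in Appendix B.3.

## 5 Related Work

Ciosek et al. (2020) relate the error of fitting a prior network to posterior variance. He et al. (2020) align the prior with the NTK to obtain Bayesian ensembles, and Zanger et al. (2026) carry this construction over to RND. Jeong et al. (2026) study other target kernels. These analyses treat the data as fixed.

The closest work on feedback is by Ash et al. (2022), whose bonus comes from regressors fitted to noise. They prove regret bounds with logarithmic ensembles when the targets are redrawn or the arms are orthogonal, and conjecture an extension to linear bandits without redrawing. Corollary 4.4 gives such a guarantee for fixed arms, with a different bonus and selection rule.

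For ensemble sampling, which follows one member at a time, Janz et al. (2026) use $O(d\log n)$ members and prove that more than $d/2$ are necessary on the unit ball. Hwang and Oh (2026) use $O(d\log d+d\log\log n)$ members with occasional refreshes, also for finitely many arms. That lower bound does not apply here, since our agents act on the mean square of the heads.

RND can also be viewed as a linear sketch queried adaptively. Generic methods answer $T$ adaptive queries with about $\sqrt T$ copies (Hassidim et al., 2020), and adaptive attacks impose a quadratic barrier on linear $\ell_2$ sketches (Cohen and Stemmer, 2026). For cardinality sketches, Cohen et al. (2025) avoid this barrier by assuming that each key occurs in few queries. Our argument has a similar budget for each direction, and training enforces it.

Several ingredients are borrowed. Leaving out one sample and examining the posterior given the transcript come from adaptive data analysis (Feldman and Steinke, 2018; Jung et al., 2020). Lemma B.2 uses the trace method of Ahlswede and Winter (2002), with the dimension removed as in Hsu et al. (2012). Theorem 4.2 adapts the sign-selection attack on Gaussian sketches (Cherapanamjeri and Nelson, 2020), which here the agent carries out on itself. Repeating an arm until its variance drops follows Calandriello et al. (2022).

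## 6 Conclusions

At infinite width, the ensemble and Bayesian interpretations of RND persist during entropy-regularized exploration. Up to a logarithm and the dependence on the horizon, their accuracy is governed by the inverse temperature per head. Entropy regularization therefore has a statistical role in RND: it keeps the agent from overfitting its own random target. Whether this remains true under feature learning is open.

## Appendix A: Limitations and Assumptions

All results concern the infinite-width model (1). Theorem 4.1(a) and Corollary 4.3 assume that (4) is solved exactly, and they do not count the samples a policy optimizer would need. Theorem 4.1(b) and Corollary 4.4 make no such assumption.

An agent may remember past bonuses only through the transcript. We have not optimized the constants, and we do not claim that the factor $H^2$ or the logarithm is sharp.

## Appendix B: Proofs

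### B.1 Closed-Loop Equivalence

#### B.1.1 Three lemmas

**Lemma B.1 (Training budget).** *Let $Y_t=\sum_x\omega_t(x)q_{t-1}(x)q_{t-1}(x)^\top$. For every transcript, $\sum_tY_t\preceq4I$.*

*Proof.* Let $E_t$ project onto the vectors $\mathbf n_i$ of the examples added in round $t$. Take one listed input $x$, and let $\bar{\mathbf n}$ be the average of the $j_t$ vectors belonging to its copies. Put $r=r_{t-1}(x)$ and $y=r+\sqrt\lambda\,\bar{\mathbf n}$.

The vector $\bar{\mathbf n}$ is orthogonal to $r$ and to the range of $\Pi_{t-1}$. Hence

$$y=(\Pi_t-\Pi_{t-1})\big(\phi(x)+\sqrt\lambda\,\bar{\mathbf n}\big),\qquad\|y\|^2=\sigma_{t-1}^2(x)+\lambda/j_t.$$

It follows that

$$rr^\top\preceq2yy^\top+2\lambda\bar{\mathbf n}\bar{\mathbf n}^\top\preceq2\|y\|^2(\Pi_t-\Pi_{t-1}+E_t).$$

This input contributes $Brr^\top B^\top/(H\|y\|^2)$ to $Y_t$. At most $H$ inputs are listed, so $Y_t\preceq2B(\Pi_t-\Pi_{t-1}+E_t)B^\top$. Summing over $t$ gives $\sum_tY_t\preceq4BB^\top\preceq4I$. ∎

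**Lemma B.2 (Transfer of the budget).** *Let $X_t,Y_t$, $t\le T$, be adapted positive semidefinite $M\times M$ matrices of trace at most one. Suppose that $\mathbb E_{t-1}X_t\preceq\mathbb E_{t-1}Y_t$ and $\sum_tY_t\preceq4I$. Then, for $\iota\ge1$,*

$$\Pr\Big(\Big\|\sum_tX_t\Big\|>10(1+\iota)\Big)\le Te^{-\iota}.$$

*Proof.* Put $J_t=X_t/10-Y_t/4$ and $S_t=\sum_{i\le t}J_i$. Since $\|J_t\|\le1$, we have $e^{J_t}\preceq I+J_t+J_t^2$. Also

$$J_t^2\preceq2(X_t/10)^2+2(Y_t/4)^2\preceq X_t/50+Y_t/8.$$

Thus $\mathbb E_{t-1}e^{J_t}\preceq I+0.12\,\mathbb E_{t-1}X_t-0.125\,\mathbb E_{t-1}Y_t\preceq I$.

The Golden–Thompson inequality, $\operatorname{tr}e^{S+J}\le\operatorname{tr}(e^Se^J)$ for symmetric matrices, now gives $\mathbb E\operatorname{tr}e^{S_T}\le M$. Consequently

$$\mathbb E\operatorname{tr}(e^{S_T}-I-S_T)\le-\mathbb E\operatorname{tr}S_T\le T/4.$$

The matrix on the left is positive semidefinite. On the event in the statement, $S_T\succeq\frac1{10}\sum_tX_t-I$ has an eigenvalue above $\iota$. The trace is then at least $e^\iota-1-\iota\ge e^\iota/4$. Apply Markov's inequality. ∎

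Call a law on $\mathbb R$ *$\theta$-normal* if it has a symmetric density and a variable $u$ with this law satisfies

$$\Pr\big(|Z|\le a\sqrt{1-\theta}\big)\le\Pr(|u|\le a)\le\Pr\big(|Z|\le a\sqrt{1+\theta}\big)\quad\text{for all }a>0,\tag{5}$$

where $Z\sim\mathcal N(0,1)$. Mixtures of $\theta$-normal laws are $\theta$-normal.

**Lemma B.3 (Marginals).** *If $w$ has density proportional to $e^{-U}$ with $U$ as in Theorem 3.2(a), then $\langle w,q\rangle$ is $\theta$-normal for every unit vector $q$.*

*Proof.* The marginal density is $\varphi(u)\propto\int_{q^\perp}e^{-U(uq+y)}dy$.

The function $U(w)-(1-\theta)\langle w,q\rangle^2/2$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\varphi(u)e^{(1-\theta)u^2/2}$ is log-concave. The function $\varphi(u)e^{(1+\theta)u^2/2}$ is an integral of log-convex functions of $u$, and is therefore log-convex by Hölder's inequality.

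Both functions are even. Hence the first is nonincreasing in $|u|$ and the second is nondecreasing. These monotone likelihood ratios give the two stochastic orderings in (5). ∎

#### B.1.2 Proof of Theorem 3.2

Put $\iota=\log(7KT/\delta)\ge1$ and $R^2=8\iota$. The assumption $\theta\le1/2$ means $K\ge240L\iota$, so

$$10R^2/K\le1/(3L),\qquad L/K\le1/16.\tag{6}$$

*Step 1: clip one head.* Fix $k$, write $w=w_k$, and let $\xi=(\tau_T,(w_i)_{i\ne k})$.

Define an even $C^2$ function $\psi$ by $\psi(0)=\psi'(0)=0$ and the following second derivative. It takes the values $2,2,-2,0$ at $0,R,2R,4R$, is linear between these points, and vanishes beyond $4R$. Then

$$\psi(u)=u^2\text{ for }|u|\le R,\quad0\le\psi(u)\le\min(u^2,10R^2),\quad|\psi'|\le3R,\quad|\psi''|\le2.$$

Write $q_{tx}=q_{t-1}(x)$ and $u_{tx}=\langle w,q_{tx}\rangle$, and set

$$z_t^\circ(x)=\frac1K\sum_{i\ne k}\langle w_i,q_{tx}\rangle^2,\qquad\tilde z_t(x)=z_t^\circ(x)+\frac{\psi(u_{tx})}K.$$

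Let $\mathbb P$ be the true joint law of the heads and the transcript. Let $\mathbb Q$ be their law when round $t$ uses $\tilde z_t$ in place of $z_{t-1}$.

Let $\ell_t$ be the log-density of the realized outcome in round $t$, and let $m_t$ be the weights of Definition 3.1 at the base point $z_t^\circ$. The objects $q_{tx}$, $z_t^\circ$, $\ell_t$ and $m_t$ are all functions of $\xi$. By (6), $\|\tilde z_t-z_t^\circ\|_\infty\le1/(3L)$ for every $w$.

*Step 2: bound the total sensitivity.* By (S1), the outcome densities at $\tilde z_t$ and $z_t^\circ$ differ by a factor of at most $e^{1/3}$. Use this comparison before and after applying (S3). Under $\mathbb Q$, conditionally on all heads and $\tau_{t-1}$, we obtain

$$\mathbb E_{t-1}m_t(x)\le e^{2/3}\,\mathbb E_{t-1}\omega_t(x)\le2\,\mathbb E_{t-1}\omega_t(x).$$

Put $X_t=\sum_xm_t(x)q_{tx}q_{tx}^\top$. By Lemma B.1, we may apply Lemma B.2 to $X_t/2$ and $Y_t$. The event

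$$\mathcal E=\Big\{\Big\|\sum_tX_t\Big\|\le40\iota\Big\}$$

therefore satisfies $\mathbb Q(\mathcal E^c)\le Te^{-\iota}$. It is determined by $\xi$.

*Step 3: compute the conditional law.* Under $\mathbb Q$, the density of $w$ given $\xi$ is proportional to $e^{-U}$, where

$$U(w)=\tfrac12\|w\|^2-\sum_t\ell_t(\tilde z_t).$$

This function is even. On $\mathcal E$, the chain rule, (S1) and (6) give, for all $w,y\in\mathbb R^M$,

$$|y^\top(\nabla^2U-I)y|\le\Big(\frac{9L^2R^2}{K^2}+\frac{2L}K\Big)\sum_{t,x}m_t(x)\langle q_{tx},y\rangle^2\le\frac{3L}K\cdot40\iota\,\|y\|^2=\theta\|y\|^2.$$

Let $\nu_\xi$ be this conditional law on $\mathcal E$, and let $\nu_\xi=\mathcal N(0,I)$ otherwise.

*Step 4: remove the clipping.* We have

$$0\le z_{t-1}(x)-\tilde z_t(x)\le u_{tx}^2\mathbf 1\{|u_{tx}|>R\}/K.$$

By (S2) and (6), $d\mathbb P/d\mathbb Q\ge e^{-\Gamma}\ge1-\Gamma$, where

$$\Gamma=\sum_{t,x}m_t(x)\,e^{u_{tx}^2/16}\,\mathbf 1\{|u_{tx}|>R\}.$$

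On $\mathcal E$ and given $\xi$, Lemma B.3 shows that $|u_{tx}|$ is stochastically at most $\sqrt2|Z|$. Thus

$$\mathbb E_{\mathbb Q}\big[e^{u_{tx}^2/16}\mathbf 1\{|u_{tx}|>R\}\mid\xi\big]\le e^{-R^2/8}\,\mathbb Ee^{3Z^2/8}=2e^{-\iota}.$$

The weights are fixed given $\xi$ and sum to at most one in each round. Hence

$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}(1-d\mathbb P/d\mathbb Q)_+\le\mathbb Q(\mathcal E^c)+\mathbb E_{\mathbb Q}[\Gamma\mathbf 1_{\mathcal E}]\le3Te^{-\iota}.$$

Write $\mathbb P_\xi,\mathbb Q_\xi$ for the marginal laws of $\xi$. The expected distance in (a) equals $\mathrm{TV}(\mathbb P,\mathbb P_\xi\otimes\nu)$, which is at most

$$\mathrm{TV}(\mathbb P,\mathbb Q)+\mathrm{TV}(\mathbb Q,\mathbb Q_\xi\otimes\nu)+\mathrm{TV}(\mathbb Q_\xi,\mathbb P_\xi)\le(3+1+3)Te^{-\iota}=\delta/K.$$

This proves (a).

*Step 5: construct the independent samples.* Let $q=q_t(x)$. If $v_t(x)=0$, all errors vanish and we take any fixed unit vector instead. Put $u_k=\langle w_k,q\rangle$.

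We treat $k=1,\dots,K$ in order, using fresh auxiliary randomness at each step. Let $\mathcal G_{k-1}$ be generated by $(\tau_T,t,x)$, the variables $u_1,\dots,u_{k-1}$, and the earlier auxiliary randomness.

This information is a function of the transcript, the heads other than $k$, and independent randomness. By (a), Lemma B.3 and convexity of total variation, the law of $u_k$ given $\mathcal G_{k-1}$ is within expected distance $\delta/K$ of a $\theta$-normal law. Let $F_k$ be its distribution function.

A maximal coupling gives a $\mathcal G_k$-measurable $\tilde u_k$ with conditional distribution function $F_k$ and $\mathbb P(\tilde u_k\ne u_k)\le\delta/K$. Define $Z_k=\Phi^{-1}(F_k(\tilde u_k))$, where $\Phi$ is the standard normal distribution function.

Given $\mathcal G_{k-1}$, the variable $Z_k$ is standard normal. So the $Z_k$ are i.i.d. and independent of $\mathcal G_0$. By symmetry and (5), $\tilde u_k=c_kZ_k$ with $c_k$ in the stated range. A union bound over $k$ proves (b). ∎

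#### B.1.3 Proof of Corollary 3.3

Apply Theorem 3.2 with $\delta/2$, and put $\iota=\log(14KT/\delta)$. Then $\theta\le\varepsilon/4$ and $\sqrt{\iota/K}\le\varepsilon/8$. By Laurent and Massart (2000, Lemma 1),

$$1-2\sqrt{\iota/K}\le\frac1K\sum_kZ_k^2\le1+2\sqrt{\iota/K}+2\iota/K$$

except with probability $2e^{-\iota}\le\delta/2$. When $v_t(x)>0$, the ratio $b_t(x)/v_t(x)$ therefore lies between

$$\frac{1-\varepsilon/4}{1+\varepsilon/4}\ge1-\varepsilon\qquad\text{and}\qquad\frac{1+\varepsilon/4+\varepsilon^2/32}{1-\varepsilon/4}\le1+\varepsilon.$$

When $v_t(x)=0$, also $b_t(x)=0$. The simultaneous statement is a union bound. ∎

### B.2 Heads and Temperature

#### B.2.1 Proof of Theorem 4.1

Fix a round and drop its index. Since $\sigma^2+\lambda\le2$, we have $\omega(x)\ge N(x)v(x)/(2H)$. We will also use the convexity bound

$$e^{ay}-1\le a(e^y-1)\qquad(0\le a\le1).\tag{7}$$

*(a)* The maximizer of (4) is $\pi_h(a\mid s)=e^{\eta(Q_h(s,a)-V_h(s))}$, where $V_{H+1}=0$ and

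$$Q_h(x)=R(x)+v(x)z(x)+\mathbb E[V_{h+1}(s')\mid x],\qquad V_h(s)=\eta^{-1}\log\sum_ae^{\eta Q_h(s,a)}.$$

Absorb the transition probabilities into the reference measure. Then $\ell=\eta\sum_h(Q_h(x_h)-V_h(s_h))$.

For the policy at $z$, let $d_h(x)$ be the expected number of visits to $x$ at steps $h,\dots,H$, starting from the realized state $s_h$. Define $\hat d_h(x)$ in the same way, starting from the realized pair $x_h$. Set

$$d=\frac1{2H^2}\sum_h(d_h+\hat d_h),\qquad m(x)=\tfrac12d(x)v(x),\qquad L=8\eta H^2.$$

Then $\sum_xd(x)\le1$. The tower property gives $\mathbb E\,d(x)\le\mathbb E\,N(x)/H$, which proves (S3).

Suppose $\|z'-z\|_\infty\le1/L$. Each $Q_h$ and $V_h$ changes by at most $H/L$. The probability of any continuation thus changes by a factor of at most $e^{2\eta H^2/L}<2$. So the counts at $z'$ are at most $2d_h$ and $2\hat d_h$.

Now differentiate at $z'$ in a direction $y$, and put $G_h=\sum_{i\ge h}v(x_i)y(x_i)$. The recursion gives

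$$\dot V_h=\mathbb E[G_h\mid s_h],\qquad\dot Q_h=\mathbb E[G_h\mid x_h],$$

$$\ddot Q_h=\mathbb E[\ddot V_{h+1}\mid x_h],\qquad\ddot V_h=\mathbb E[\ddot Q_h\mid s_h]+\eta\operatorname{Var}(\dot Q_h\mid s_h).$$

Backward induction and the law of total variance yield

$$0\le\ddot V_h\le\eta\operatorname{Var}(G_h\mid s_h),\qquad0\le\ddot Q_h\le\eta\operatorname{Var}(G_h\mid x_h).$$

Since $G_h^2\le H\sum_{i\ge h}v(x_i)y(x_i)^2$, we obtain

$$|\partial_x\ell(z')|\le4\eta H^2d(x)v(x)=Lm(x),\qquad|y^\top\nabla^2\ell(z')y|\le8\eta^2H^3\sum_xm(x)y(x)^2.$$

This proves (S1).

For (S2), let $Q^+,V^+$ be the values at $z'+\Delta$, and keep $Q,V$ and all expectations at $z'$. Then $Q^+\ge Q$. The recursion and Jensen's inequality give

$$e^{\eta(V_h^+-V_h)(s_h)}\le\mathbb E\Big[\exp\Big(\eta\sum_{i\ge h}v(x_i)\Delta(x_i)\Big)\,\Big|\,s_h\Big].$$

Using $\log a\le a-1$ and convexity of the exponential, we get

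$$\eta(V_h^+-V_h)(s_h)\le\frac2H\sum_xd_h(x)\big(e^{\eta Hv(x)\Delta(x)}-1\big).$$

Sum over $h$ and apply (7) with $a=v(x)/(8H)$:

$$\ell(z')-\ell(z'+\Delta)\le4H\sum_xd(x)\big(e^{\eta Hv(x)\Delta(x)}-1\big)\le\sum_xm(x)\big(e^{L\Delta(x)}-1\big).$$

*(b)* Include the noisy bonuses $\hat b_h$ and the algorithm's random choices in the outcome. Up to terms that do not depend on $z$,

$$\ell=\sum_h\log\varphi\big(\eta(\hat b_h-v(x_h)z(x_h))\big),$$

where $\varphi$ is the standard logistic density. It satisfies $|(\log\varphi)'|\le1$ and $|(\log\varphi)''|\le1/2$.

Take $m(x)=N(x)v(x)/(2H)$ and $L=2\eta H$. Then $m\le\omega$, which gives (S3), and (S1) holds for all $z'$. Integrating its first bound gives (S2). ∎

#### B.2.2 Proof of Theorem 4.2

Put $\rho=\eta/K$ and $\alpha=T^{-1/2}$. The initial state is uniform on $\{0,\dots,S\}$, and the actions are $a=\pm1$. For orthonormal vectors $u_0,\dots,u_S$, take the features

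$$\phi(0,a)=u_0,\qquad\phi(i,a)=\tfrac12(a\alpha u_0+u_i)\quad(i\ge1).$$

Let $x_*=(0,1)$. Let $G$ be the event that the $T$ initial states $i_1,\dots,i_T$ are distinct and nonzero. Its probability is at least $1-T^2/S$, and $S$ is arbitrary. The states are independent of the heads, and we condition on any sequence in $G$.

Let $W$ have rows $w_k^\top$. The vectors $Y_0=Wu_0$ and $g_t=Wu_{i_t}$ are i.i.d. $\mathcal N(0,I_K)$. With $P_t=1+t\alpha^2$,

$$r_t(x_*)=P_t^{-1}\Big(u_0-\alpha\sum_{l\le t}a_lu_{i_l}\Big).$$

Indeed, this vector is orthogonal to the training features, and its difference from $u_0$ lies in their span. Consequently

$$v_t(x_*)=\frac1{P_t},\qquad z_t(x_*)=\frac{\|Y_t\|^2}{KP_t},\qquad\text{where }Y_{t+1}=Y_t-\alpha a_{t+1}g_{t+1}.$$

In particular, $v_T(x_*)=1/2$.

At the next state, action $a$ has bonus $\|a\alpha Y_t/P_t+g_{t+1}\|^2/(4K)$, and $g_{t+1}$ is independent of the past. Hence

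$$\mathbb E[a_{t+1}\mid Y_t,g_{t+1}]=\tanh\frac{\rho\alpha\langle Y_t,g_{t+1}\rangle}{2P_t}.$$

Thus $Y_{t+1}$ is the shorter of $Y_t\pm\alpha g_{t+1}$ with probability at least $1/2$. The conditional second and fourth moments of its norm are at most those of $Y_t+\alpha g_{t+1}$, which are

$$\|Y_t\|^2+K\alpha^2\qquad\text{and}\qquad\|Y_t\|^4+2(K+2)\alpha^2\|Y_t\|^2+K(K+2)\alpha^4.$$

By induction, $\mathbb E\|Y_t\|^2\le KP_t$ and $\mathbb E\|Y_t\|^4\le K(K+2)P_t^2\le3K^2P_t^2$.

Put $c=\rho\alpha\|Y_t\|/(2P_t)$. Exactly,

$$\mathbb E[\|Y_{t+1}\|^2\mid Y_t]=\|Y_t\|^2+K\alpha^2-2\alpha\|Y_t\|\,\mathbb E_Z[Z\tanh(cZ)].$$

Since $y\tanh y\ge y^2-y^4/3$, the last expectation is at least $c-c^3$. So $A_t=\mathbb E\|Y_t\|^2/K$ satisfies

$$A_{t+1}\le\Big(1-\frac{\rho\alpha^2}{P_t}\Big)A_t+\alpha^2+\frac{\rho^3\alpha^4K}{P_t}.$$

For $F_t=A_t-P_t/(1+\rho)-\rho^2\alpha^2K$, this reads $F_{t+1}\le(1-\rho\alpha^2/P_t)F_t$. We have $F_0\le\rho/(1+\rho)$ and $\rho/(2T)\le\rho\alpha^2/P_t\le1$. Therefore

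$$F_T\le\frac{\rho\,e^{-\rho/2}}{1+\rho}\le\frac{2\rho}{(1+\rho)(2+\rho)}.$$

Using $P_T=2$ and $T\ge K(2+\rho)^3$, we conclude that

$$\mathbb E[z_T(x_*)\mid G]=\frac{A_T}2\le\frac2{2+\rho}+\frac{\rho^2}{2(2+\rho)^3}\le\frac3{3+\rho}.$$

For the last claim, let $S\to\infty$. The assumed guarantee forces $(1-\varepsilon)^2\le1/(1+\rho/3)$. Hence $\rho/3\le(1-\varepsilon)^{-2}-1\le6\varepsilon$. ∎

### B.3 Exploration Guarantees

We use the chain rule for information gain. At unit noise, adding $j$ copies of an input with current posterior variance $\sigma^2$ increases $\frac12\log\det(I+\Theta_{DD})$ by $\frac12\log(1+j\sigma^2)$.

#### B.3.1 Proof of Corollary 4.3

Take $\delta=(HT|\mathcal A|)^{-4}$, so that $\theta\le1/2$ for $C$ large enough. Choose $(t,x)$ as in Theorem 3.2(b), and let $F$ be its failure event.

The variable $\bar Z=K^{-1}\sum_kZ_k^2$ is independent of $\sigma_t^2(x)$. It has mean one and second moment at most three. Outside $F$, we have $\frac23\sigma_t^2(x)\bar Z\le b_t(x)\le2\sigma_t^2(x)\bar Z$. Hence

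$$\mathbb E\sigma_t^2(x)\le\tfrac32\mathbb Eb_t(x)+\sqrt{3\delta},\qquad\mathbb Eb_t(x)\le2\,\mathbb E\sigma_t^2(x)+\mathbb E[b_t(x)\mathbf 1_F].\tag{8}$$

Consider $b=b_{t-1}(x_{t,h})$, the bonus at step $h$ of episode $t$. Under uniformly random actions, the data are independent of the heads, so $\mathbb Ee^{b/4}\le\sqrt2$. Our agent's joint law has density at most $|\mathcal A|^{HT}$ relative to that one. Jensen's inequality conditional on $F$ gives

$$\mathbb E[b\mathbf 1_F]\le4\,\mathbb P(F)\log\frac{\sqrt2|\mathcal A|^{HT}}{\mathbb P(F)}\le4\delta\log\frac{\sqrt2|\mathcal A|^{HT}}\delta\le\frac CT.\tag{9}$$

Let $\pi^*$ attain the maximum in the statement. It is a function of $\tau_T$. Draw a trajectory $(x_h^*)$ from it with independent randomness. Optimality in (4) holds against every policy and for every realization of the bonus, so

$$\mathbb E\sum_hb_{t-1}(x_h^*)\le\mathbb E\sum_hb_{t-1}(x_{t,h})+\frac{H\log|\mathcal A|}\eta.$$

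Combine this with (8), (9) and $\sigma_T^2\le\sigma_{t-1}^2$:

$$\mathbb E\sum_h\sigma_T^2(x_h^*)\le3\,\mathbb E\sum_h\sigma_{t-1}^2(x_{t,h})+\frac{3H\log|\mathcal A|}{2\eta}+\frac{CH}T.$$

For fixed $h$, keeping only the step-$h$ data and raising $\lambda$ to one can only increase the variances. The chain rule and $y\le2\log(1+y)$ on $[0,1]$ then give $\sum_t\sigma_{t-1}^2(x_{t,h})\le4\gamma_T$. Averaging over $t$ completes the proof. ∎

#### B.3.2 Proof of Corollary 4.4

The loop has at most $n$ rounds with pulls and $1+\log_2n$ passes, so we may take $T=2n$ and $H=1$. If $f$ is random, condition on it when applying Corollary 3.3.

Put $\varsigma(x)=j\sigma^2(x)$. We analyze a stopped agent, which idles once the loop ends or some active arm has $\varsigma(x)>6$. Idle rounds satisfy Definition 3.1 with $m=0$.

*Softness.* Let $\pi_z$ be the selection law and $\hat x$ the selected option. An active arm has logit $p(\varsigma(x)z(x)-1)$. On active arms set

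$$m(x)=\frac{\varsigma(x)}{14}\big(\mathbf 1\{\hat x=x\}+\pi_z(x)\big),\qquad L=40p,$$

and set $m=0$ elsewhere. Then $\sum_xm(x)\le1$. Condition (S3) follows from

$$\omega(x)=\mathbf 1\{\hat x=x\}\frac{\varsigma(x)}{1+\varsigma(x)}\ge\mathbf 1\{\hat x=x\}\frac{\varsigma(x)}7.$$

If $\|z'-z\|_\infty\le1/L$, the logits move by at most $6/40$, so $\pi_{z'}\le2\pi_z$. Differentiating the softmax gives

$$|\partial_x\ell(z')|\le28p\,m(x),\qquad|y^\top\nabla^2\ell(z')y|\le p^2\sum_x\pi_{z'}(x)\varsigma(x)^2y(x)^2\le168p^2\sum_xm(x)y(x)^2.$$

This proves (S1). For (S2), apply (7) with $a=\varsigma(x)/40$:

$$\ell(z')-\ell(z'+\Delta)\le\sum_x\pi_{z'}(x)\big(e^{p\varsigma(x)\Delta(x)}-1\big)\le\sum_xm(x)\big(e^{L\Delta(x)}-1\big).$$

*Good events.* By Corollary 3.3, $\sigma^2/2\le b\le3\sigma^2/2$ at all arms and rounds with probability at least $1-\delta$. Every selected logit is within $p/2$ of the largest, except with total probability $2n|\mathcal X|e^{-p/2}=\delta$.

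On these two events, a selected arm has $jb\ge1/2$, and hence $j\sigma^2\ge1/3$. At a pass, every active arm has $jb\le3/2$, and hence $j\sigma^2\le3$. Doubling $j$ therefore preserves $\varsigma\le6$, which holds initially. So the stopped agent coincides with the original one.

*Regret.* Intersect with the confidence event. At a pass, all active estimates are accurate to $\beta\sqrt{3/j}$. The best arm survives, and every survivor has gap at most $4\beta\sqrt{3/j}$. Initially all gaps are at most $2\beta$. Thus every active arm always has gap at most $10\beta/\sqrt j$ for the current $j$.

Each batch of $j$ pulls adds at least $\frac12\log\frac43>\frac17$ to the information gain. Including the leftover pulls, there are at most $7\gamma_n+1$ batches. A batch of size $n_i$ costs at most $10\beta\sqrt{n_i}$, and $\sum_in_i=n$. The Cauchy–Schwarz inequality gives the bound $10\beta\sqrt{(7\gamma_n+1)n}$. ∎
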